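# A Short Proof of the Convexification Theorem for Generalized Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** In the generalized network flow (GNF) problem, a decreasing function ties together the flows at the two ends of each line. An increasing cost of the nodal injections is minimized under box constraints on flows and injections. Sojoudi, Fattahi and Lavaei showed that, for a feasible instance with convex data and a constraint qualification, relaxing the line equations to inequalities preserves the optimal injections. We derive this theorem, and the box property of the injection region, from one elementary step: among the flows whose injections lie below a given vector, take one nearest to a reference flow. The proof requires feasibility, continuous strictly decreasing flow functions and strictly increasing costs. It uses no convexity, duality or constraint qualification. The original statement also asserts that the optimal injection vector is unique. We show that this can fail, and prove it for convex data when all cost functions or all flow functions are strictly convex.

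**Keywords** Network flow · Nonlinear losses · Convex relaxation · Injection region · Linking property

## 1 Introduction

In many networks, the amount that a line delivers is a nonlinear function of the amount it receives. Flows with nonlinear gains were studied by Truemper [1], and algorithms for concave gains were given by Shigeno [2] and Végh [3]. The usual way to obtain a convex model is to let each line discard flow, which turns its equation into an inequality. If every node can accept a surplus at no cost, nothing is lost, because the discarded flow can simply be delivered; see, for instance, [4]. This argument breaks down when the injections have lower bounds, as they do when a demand must be met exactly.

The main theorem of Sojoudi, Fattahi and Lavaei [5, Theorem 2], which develops the conference paper [6], deals with this situation. It says that the relaxation still finds optimal injections, on any graph, as long as the original problem is feasible. Their proof has two stages:

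- The injection region is shown to contain the box between any two of its points. This takes four lemmas, involving a matrix of secant slopes, Farkas' lemma and a continuation argument, followed by a limit of piecewise linear approximations.
- The costs are smoothed, strong duality is established under a Slater-type assumption, and the nodes are classified by the signs of Lagrange multipliers. The box property is then applied to a subnetwork.

We know of no other proof for general graphs. The present paper replaces both stages with a single lemma, whose proof chooses a nearest point in a compact set and changes the flow on one line.

The ingredients of this lemma are classical. Its statement is a nonlinear form of the *linking property* of ordinary flows, by which lower and upper bounds at the nodes can be met together if they can be met separately [7, 8]. Taking an extremal subsolution and improving it locally is the idea of Perron's method, and monotone methods of this kind were applied to nonlinear network equations by Rheinboldt [9] and Porsching [10]. The local move is the push operation familiar from [11], and choosing a solution nearest to another one is a standard device in exchange arguments. Our contribution is the observation that these ideas suffice for the theorem of [5].

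### 1.1 Connection to Power Systems

The motivation in [5] is optimal power flow. With fixed voltage magnitudes and a suitably bounded angle difference, the two active flows of a lossy line lie on a decreasing convex arc of an ellipse. Lavaei, Tse and Zhang [12] used this geometry to prove exactness of a convex relaxation on trees with two-sided injection limits. The theorem of [5] covers meshed networks once the angle constraints around cycles are removed, for example by phase shifters. We work in the same abstract model, which has no cycle constraints.

### 1.2 Notations

- Vectors are set in bold. Inequalities between vectors, and the minimum of two vectors, are taken entry by entry.
- $\mathcal B(\mathbf a,\mathbf b)$ is the box $\{\mathbf q:\mathbf a\le \mathbf q\le \mathbf b\}$.
- A point $\mathbf q$ of a set $\mathcal S$ is a *Pareto point* of $\mathcal S$ if no other point $\mathbf r\in\mathcal S$ satisfies $\mathbf r\le\mathbf q$.
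- A *solution* of an optimization problem means a global minimizer.

## 2 Problem Statement and Contributions

Let $\mathcal G$ be a finite loopless graph on the node set $\mathcal N=\{1,\dots,m\}$, and let $\mathcal N(i)$ be the set of neighbors of $i$. The set $\mathcal E$ contains both ordered pairs $(i,j)$ and $(j,i)$ for each line, and $\vec{\mathcal E}$ contains one of the two. Parallel lines are allowed, but their labels are suppressed. The data are:

1. a strictly increasing cost function $f_i$ for each $i\in\mathcal N$;
2. a continuous, strictly decreasing flow function $f_{ij}$ on a compact interval $[p_{ij}^{\min},p_{ij}^{\max}]$ for each $(i,j)\in\vec{\mathcal E}$;
3. a box $\mathcal B=\mathcal B(\mathbf p^{\min},\mathbf p^{\max})\subset\mathbb R^m$ of permitted injections.

For $(i,j)\in\vec{\mathcal E}$, put $p_{ji}^{\min}=f_{ij}(p_{ij}^{\max})$, $p_{ji}^{\max}=f_{ij}(p_{ij}^{\min})$ and $f_{ji}=f_{ij}^{-1}$. Then $f_{ji}$ is continuous and strictly decreasing on $[p_{ji}^{\min},p_{ji}^{\max}]$.

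**Definition 1** A *flow vector* is a vector $\mathbf x\in\mathbb R^{\mathcal E}$ with $x_{ij}\in[p_{ij}^{\min},p_{ij}^{\max}]$ for all $(i,j)\in\mathcal E$, where $x_{ij}$ is the flow entering the line at $i$. Its *injection vector* $\mathbf p(\mathbf x)$ has the entries

$$p_i(\mathbf x)=\sum_{j\in\mathcal N(i)}x_{ij}.$$

**Definition 2** The sets of *exact* and *relaxed* flow vectors are

$$\mathcal F=\{\text{flow vectors }\mathbf x:\ x_{ji}=f_{ij}(x_{ij})\ \ \forall (i,j)\in\vec{\mathcal E}\},$$

$$\mathcal F_c=\{\text{flow vectors }\mathbf x:\ x_{ji}\ge f_{ij}(x_{ij})\ \ \forall (i,j)\in\vec{\mathcal E}\}.$$

The *injection region* is $\mathcal P=\{\mathbf p(\mathbf x):\mathbf x\in\mathcal F\}$.

The set $\mathcal F$ is compact and is contained in $\mathcal F_c$. Applying $f_{ji}$ shows that $x_{ji}\ge f_{ij}(x_{ij})$ is equivalent to $x_{ij}\ge f_{ji}(x_{ji})$, and likewise for equality. Hence neither set depends on the orientation.

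Writing $C(\mathbf q)=\sum_i f_i(q_i)$, we can state the two problems of [5].

**Generalized network flow (GNF) problem:**

$$\min\ C(\mathbf p(\mathbf x))\quad\text{subject to}\quad \mathbf x\in\mathcal F,\quad \mathbf p(\mathbf x)\in\mathcal B. \tag{1}$$

**Convexified generalized network flow (CGNF) problem:**

$$\min\ C(\mathbf p(\mathbf y))\quad\text{subject to}\quad \mathbf y\in\mathcal F_c,\quad \mathbf p(\mathbf y)\in\mathcal B. \tag{2}$$

In [5], the cost and flow functions are also convex, which makes (2) a convex program. We keep the name CGNF but assume convexity only where we say so. Continuity of the flow functions is implicit in [5], where $\mathcal P$ is treated as compact, and it cannot be omitted (Remark 1).

We prove the following results.

- **Box property.** The region $\mathcal P$ contains the box between any two of its points (Theorem 1).
- **Exactness.** If GNF is feasible, then GNF and CGNF have the same optimal value and the same optimal injection vectors. A solution of CGNF whose injection vector is a Pareto point of $\mathcal P$ also solves GNF (Theorem 2).
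- **Multiple optima.** In [5], exactness is phrased as the equality of the injection vectors of two *arbitrary* solutions, which amounts to an added claim of uniqueness. That claim is false as stated (Example 1). It holds under strict convexity, and the Pareto statement of [5] holds without it (Theorem 3).

The later results of [5], on the structure of the optimal flows and on coupling constraints, are not treated here.

## 3 Main Results

Section 3.1 shows the idea on a small network. Sections 3.2 and 3.3 contain the whole proof of the main theorem, and Section 3.4 examines non-uniqueness.

### 3.1 Illustrative Example

Take the network of [5, Section 3.1], in which two lines join nodes 1 and 2. Both lines have the flow function $t\mapsto t^2-2t$, and the flows entering them at node 1 are $s\in[-\frac12,\frac12]$ and $t\in[-1,1]$. An exact flow has the injections

$$p_1=s+t,\qquad p_2=s^2+t^2-2(s+t).$$

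Let $\mathcal B=[0,1]\times[\frac18,1]$. Setting $s=t=0$ and both flows at node 2 equal to $\frac1{16}$ solves CGNF, since the injection vector $(0,\frac18)$ is the lower corner of $\mathcal B$. Lowering the flows at node 2 until they are exact gives the injection vector $(0,0)$, which is outside $\mathcal B$.

A feasible point of GNF shows how to repair this. One such point is $(s,t)=(\frac12,-\frac12)$. As we move toward it along $t=-s$, the injection vector is $(0,2s^2)$, and it returns to $(0,\frac18)$ at $s=\frac14$. In a general network we need not find such a path. It is enough to get as close to the feasible point as the target injections allow.

### 3.2 Geometry of Injection Region

**Theorem 1** *If $\mathbf a,\mathbf b\in\mathcal P$, then $\mathcal B(\mathbf a,\mathbf b)\subseteq\mathcal P$.*

This theorem and the main theorem both follow from the next lemma.

**Lemma 1** *Let $\mathbf u,\mathbf w\in\mathcal F$, and let $\mathbf q\in\mathbb R^m$ satisfy $\mathbf p(\mathbf u)\le\mathbf q$. Then some $\mathbf x\in\mathcal F$ satisfies*

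$$\min\{\mathbf q,\mathbf p(\mathbf w)\}\le\mathbf p(\mathbf x)\le\mathbf q. \tag{3}$$

*Proof:* The set $\mathcal K=\{\mathbf x\in\mathcal F:\mathbf p(\mathbf x)\le\mathbf q\}$ is compact and contains $\mathbf u$. Let $\mathbf x$ be a point of $\mathcal K$ at the least Euclidean distance from $\mathbf w$.

If (3) fails, then some node $i$ has both $p_i(\mathbf x)<q_i$ and $p_i(\mathbf x)<p_i(\mathbf w)$. The second inequality gives a neighbor $j$ with $x_{ij}<w_{ij}$. Put $\varepsilon=\min\{q_i-p_i(\mathbf x),\,w_{ij}-x_{ij}\}>0$, and define $\mathbf x'\in\mathcal F$ by changing this line alone:

$$x'_{ij}=x_{ij}+\varepsilon,\qquad x'_{ji}=f_{ij}(x_{ij}+\varepsilon). \tag{4}$$

Since $f_{ij}$ is strictly decreasing,

$$x_{ij}<x'_{ij}\le w_{ij},\qquad x_{ji}>x'_{ji}\ge w_{ji}. \tag{5}$$

The injection at $i$ stays at most $q_i$, the injection at $j$ falls, and no other injection changes. Thus $\mathbf x'\in\mathcal K$. By (5), $\mathbf x'$ is strictly closer to $\mathbf w$ than $\mathbf x$ is, a contradiction. ■

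*Proof of Theorem 1:* Write $\mathbf a=\mathbf p(\mathbf u)$ and $\mathbf b=\mathbf p(\mathbf w)$ with $\mathbf u,\mathbf w\in\mathcal F$. For $\mathbf a\le\mathbf q\le\mathbf b$, relation (3) reads $\mathbf p(\mathbf x)=\mathbf q$. ■

### 3.3 Relationship Between GNF and CGNF

**Theorem 2** *Suppose that GNF is feasible.*

1. *GNF and CGNF have the same optimal value and the same set of optimal injection vectors. In particular, if either problem has a unique optimal injection vector, then all solutions of both problems have that injection vector.*
2. *If $\mathbf y$ solves CGNF and $\mathbf p(\mathbf y)$ is a Pareto point of $\mathcal P$, then $\mathbf y$ solves GNF.*

Given $\mathbf y\in\mathcal F_c$, define its *tightening* $\mathbf u$ by $u_{ij}=y_{ij}$ and $u_{ji}=f_{ij}(y_{ij})$ for $(i,j)\in\vec{\mathcal E}$. Then

$$\mathbf u\in\mathcal F,\qquad \mathbf u\le\mathbf y,\qquad \mathbf p(\mathbf u)\le\mathbf p(\mathbf y). \tag{6}$$

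This construction and the short argument for Part 2 are taken from [5]. The simplification is in Part 1.

*Proof of Part 2 of Theorem 2:* By (6) and the Pareto property, $\mathbf p(\mathbf u)=\mathbf p(\mathbf y)$. The entries of $\mathbf y-\mathbf u$ are therefore nonnegative and sum to zero, so $\mathbf y=\mathbf u\in\mathcal F$. Being feasible for GNF and optimal for its relaxation, $\mathbf y$ solves GNF. ■

*Proof of Part 1 of Theorem 2:* Fix a feasible point $\mathbf w$ of GNF, and let $\mathbf y$ be any feasible point of CGNF. By (6), Lemma 1 applies with $\mathbf q=\mathbf p(\mathbf y)$. It yields $\mathbf x\in\mathcal F$ with

$$\mathbf p^{\min}\le\min\{\mathbf p(\mathbf y),\mathbf p(\mathbf w)\}\le\mathbf p(\mathbf x)\le\mathbf p(\mathbf y)\le\mathbf p^{\max}. \tag{7}$$

So $\mathbf x$ is feasible for GNF and costs no more than $\mathbf y$. As $\mathcal F\subseteq\mathcal F_c$, the two optimal values agree, and every solution of GNF solves CGNF.

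Conversely, if $\mathbf y$ solves CGNF, then $\mathbf x$ has the same cost and solves GNF. Since $\mathbf p(\mathbf x)\le\mathbf p(\mathbf y)$ and each $f_i$ is strictly increasing, $\mathbf p(\mathbf x)=\mathbf p(\mathbf y)$. ■

**Remark 1** A convex decreasing function on a compact interval can be discontinuous only at the left endpoint, but such a jump must be excluded. Join two nodes by two lines. Let the first have the flow function $f(0)=1$, $f(t)=-t$ for $0<t\le1$, and let the second have $t\mapsto-t$ on $[-1,1]$. Take $\mathcal B=[0,1]\times[\frac12,1]$ and the cost $p_1+p_2$. Every exact flow has cost $0$ or $1$, and the optimal value of GNF is $1$. The relaxed flows $(\frac12,0)$ and $(-\frac12,\frac12)$ on the two lines are feasible for CGNF and have cost $\frac12$.

### 3.4 Multiple Optimal Injection Vectors

Theorem 2 of [5] is worded for arbitrary solutions $\mathbf x^*$ of GNF and $\mathbf y^*$ of CGNF. It asserts that $\mathbf p(\mathbf x^*)=\mathbf p(\mathbf y^*)$, and that $\mathbf y^*$ solves GNF when $\mathbf p(\mathbf x^*)$ is a Pareto point. If the optimal injection vector is unique, these are exactly the conclusions proved above. Uniqueness, however, does not follow from the hypotheses of [5].

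*Example 1:* Join two nodes by one line with $f_{12}(t)=-t$ on $[-1,1]$. Let $\mathcal B=[-1,1]^2$ and $f_1(t)=f_2(t)=t$. All functions are convex and strictly monotone, and the zero flow satisfies the constraint qualification [5, Assumption 1]. Yet every vector $(t,-t)$ with $|t|\le1$ is an optimal injection vector of both problems. ■

The first assertion must therefore be read as an equality of sets, as in Theorem 2. The next theorem gives conditions under which its literal form holds. It also shows that the second assertion holds as worded, even when $\mathbf p(\mathbf x^*)\ne\mathbf p(\mathbf y^*)$.

**Theorem 3** *Let $\mathbf x^*$ and $\mathbf y^*$ be any solutions of GNF and CGNF, respectively.*

1. *Suppose that all cost and flow functions are convex. Then $p_i(\mathbf x^*)=p_i(\mathbf y^*)$ at each node $i$ such that either $f_i$ is strictly convex or $f_{ij}$ is strictly convex for every $j\in\mathcal N(i)$.*
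2. *If $\mathcal B$ contains a Pareto point of $\mathcal P$, and in particular if $\mathbf p(\mathbf x^*)$ is one, then $\mathbf y^*$ solves GNF. No convexity is needed here.*

*Proof of Part 1:* By Theorem 2, both points solve the convex problem CGNF, and hence so does their midpoint $\mathbf z$. Suppose that $p_i(\mathbf x^*)\ne p_i(\mathbf y^*)$. Then $f_i$ is not strictly convex, since otherwise $\mathbf z$ would cost less than the optimum.

Moreover, $p_i(\mathbf z)>p_i^{\min}$, and $x^*_{ij}\ne y^*_{ij}$ for some neighbor $j$. If $f_{ij}$ were strictly convex, we would have $z_{ji}>f_{ij}(z_{ij})$, and thus $z_{ij}>f_{ji}(z_{ji})\ge p_{ij}^{\min}$. A small decrease of $z_{ij}$ alone would then preserve feasibility for CGNF and lower the cost, which is impossible. ■

*Proof of Part 2:* Suppose that $\mathbf y^*$ does not solve GNF, so that $\mathbf y^*\notin\mathcal F$. Put $\mathbf q=\mathbf p(\mathbf y^*)$. Among all $\mathbf x\in\mathcal F$ with $\mathbf p(\mathbf x)\le\mathbf q$, choose one for which

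$$\mathcal D=\{i\in\mathcal N:\ p_i(\mathbf x)<q_i\}$$

has the most elements. The tightening of $\mathbf y^*$ shows that such vectors exist and that $\mathcal D\neq\emptyset$. The set $\mathcal D$ has two properties.

- *If $i\in\mathcal D$, then $q_i=p_i^{\min}$.* Raising entries of $\mathbf x$ within their limits keeps it in $\mathcal F_c$, and each entry affects only one injection. Since $q_k\le\sum_jp_{kj}^{\max}$ for all $k$, every vector between $\mathbf p(\mathbf x)$ and $\mathbf q$ is the injection vector of a relaxed flow. If $q_i>p_i^{\min}$, we could thus lower $q_i$ slightly and improve on $\mathbf y^*$.
- *If $i\in\mathcal D$ and $j\in\mathcal N(i)\setminus\mathcal D$, then $x_{ij}=p_{ij}^{\max}$.* Otherwise the change (4), with $\varepsilon$ small, would keep $i$ in $\mathcal D$ and add $j$ to it.

Now take any $\mathbf w\in\mathcal F$ with $\mathbf p(\mathbf w)\in\mathcal B$. Let $\mathbf z\in\mathcal F$ agree with $\mathbf x$ on the lines with both ends in $\mathcal D$, and with $\mathbf w$ on all other lines. For $i\notin\mathcal D$ we have $p_i(\mathbf z)=p_i(\mathbf w)$. For $i\in\mathcal D$, the two properties give

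$$p_i(\mathbf z)\le p_i(\mathbf x)<q_i=p_i^{\min}\le p_i(\mathbf w).$$

Hence $\mathbf p(\mathbf w)$ is not a Pareto point of $\mathcal P$. Since $\mathbf w$ was arbitrary, $\mathcal B$ contains no such point. ■

## 4 Conclusions

A feasible GNF problem and its relaxation have the same optimal injections because every feasible relaxed flow can be repaired. Among the exact flows whose injections do not exceed the relaxed ones, any flow nearest to a feasible point of GNF is itself feasible. The same choice proves the box property of the injection region. The argument needs only continuous strictly decreasing flow functions on compact intervals and strictly increasing costs. Convexity serves to make the relaxation a convex program and, in its strict form, to make the optimal injections unique.
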